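\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Short Convergence Proof for Learning Graph Laplacian with MCP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the inexact proximal difference-of-convex algorithm (DCA) of Zhang, Toh and Sun for learning a graph Laplacian with the minimax concave penalty (MCP). We give a short, self-contained proof of their main theorem, which asserts the convergence of the whole sequence of iterates and gives its rate under the Kurdyka--\L{}ojasiewicz (KL) property. The proof rests on one observation: a step of length $d$ crosses an interval of objective values, of length proportional to $d^2$, on which a fixed integrable function $\psi$ is at least $1/d$. Therefore the integral of $\psi$ bounds the distance travelled, and the integral of $\psi^2$ bounds the number of steps. Unlike the standard proof, this one does not compare consecutive step lengths and has no recurrence to solve.
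\end{abstract}

\section{Introduction}
The dependence structure of a Gaussian random vector is recorded in the zero pattern of its precision matrix, and in many applications this matrix is modelled as the Laplacian of a weighted graph. Let $\mathbb{S}^n$ be the space of real symmetric $n\times n$ matrices. Let $A$ be the adjacency matrix of a connected graph on $n$ vertices, whose edges are the ones allowed in the model. The admissible Laplacians form the set
$$
\mathcal{L}(A)=\{\Theta\in\mathbb{S}^n \mid \Theta{\bf 1}={\bf 0};\ \text{for } i\neq j,\ \Theta_{ij}\le 0, \text{ with equality if } A_{ij}=0\}.
$$
Egilmez et al.\ \cite{EPO} estimated such a matrix by $\ell_1$ penalized maximum likelihood. Ying et al.\ \cite{YCP} showed that the $\ell_1$ penalty can fail to give sparse Laplacians, and they used non-convex penalties instead. Zhang, Toh and Sun \cite{ZTS} designed an inexact proximal DCA for the model
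\begin{equation}\label{model}
\min\ \{-\log\det(\Theta+J)+\langle S,\Theta\rangle+P(\Theta)\mid \Theta\in\mathcal{L}(A)\},\tag{CGL-MCP}
\end{equation}
where $S$ is a sample covariance matrix, $J={\bf 1}{\bf 1}^T/n$, and $P$ is the MCP. Their main result \cite[Theorem~2.6]{ZTS} says that the iterates converge to a critical point if they have an isolated limit point, or if they are bounded and the objective has the KL property at their limit points. In the second case the convergence is finite, linear or sublinear, according to the KL exponent.

Results of this type go back to \L{}ojasiewicz \cite{Loj} and Kurdyka \cite{Kur}. For a gradient flow with desingularizing function $\phi$, the length of a trajectory is bounded by an integral of $\phi'$, and the elapsed time is bounded by an integral of $(\phi')^2$; see Chill and Fiorenza \cite{CF}. Frankel et al.\ \cite[Theorem~5]{FGP} carried this argument over to explicit methods, in which a step bounds a subgradient at its \emph{starting} point. A proximal step bounds a subgradient at its \emph{end} point. There $\phi'$ takes its largest value over the step, so the comparison with the integrals goes the wrong way.

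The standard way around this difficulty is due to Attouch and Bolte \cite{AB} and Attouch et al.\ \cite{ABS}; see also \cite{FGP,BP,BMMN}. With $d_k$ the step length and $r_k$ the objective gap, it has the following stages. One derives a two-step inequality $2d_k\le d_{k-1}+C[\phi(r_k)-\phi(r_{k+1})]$, and sums it within an induction that keeps the iterates near a limit point. For the rates, one applies the KL inequality again to obtain an implicit recurrence, either for the tail lengths or in the form $r_k-r_{k+1}\ge c\,r_{k+1}^{2\theta}$. Lastly, one solves this recurrence by a case analysis. The proof in \cite{ZTS} takes this route and refers to \cite{AB} for the rates. Rinaldi and Zeffiro \cite{RZ} gave a different proof, based on Karamata's inequality and a worst-case sequence. For the exact proximal point method, finite length also follows from a Lipschitz property of the sublevel sets (see \cite[Section~4]{LT}), but that argument uses exact minimization of the unlinearized objective.

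In this paper, we show that the two integrals of the continuous argument work for proximal steps too, once $\phi'(t)$ is replaced by a combination of $\phi'(t/2)$ and $t^{-1/2}$. This modification has two close antecedents. For the backward Euler scheme and a power function $\phi$, Merlet and Pierre \cite{MP} treated separately the steps that halve the gap, and so obtained a one-step length bound with an extra square-root term. Josz et al.\ \cite[Proposition~3.7]{JLL} used the same halving and the same term $t^{-1/2}$ to desingularize the Lyapunov function $f(x)+\beta\|x-y\|^2$ of the momentum method; see Li and Pong \cite{LP} for the case of exponents. Our contribution is to use the modified function in a \emph{pointwise} bound on an interval of objective values. One such bound gives both the convergence and the rates.

{\it Summary of contributions:}
1) We prove all parts of \cite[Theorem~2.6]{ZTS} from the definition of the algorithm, using only calculus and elementary convexity.
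2) The two-step inequality, the recurrence and its solution are all replaced by Lemma~\ref{lem-key}, whose proof takes four lines.
3) The same proof gives a rate for an arbitrary desingularizing function.

{\it Outline:} Section~\ref{sec-dca} recalls the algorithm, proves its descent property and states the main theorem. Section~\ref{sec-int} gives the integral estimates and deduces the theorem from them. Section~\ref{sec-con} contains some closing comments.

\section{Inexact Proximal DCA for \eqref{model}}\label{sec-dca}
This section describes the setting of \cite{ZTS} and derives the two properties of the iterates that the proof needs.

\subsection{D.C.\ Form of \eqref{model}}
Let $\E=\{(i,j)\mid A_{ij}=1,\ i<j\}$. For $w\in\R^{|\E|}$, let $\A^*w\in\mathbb{S}^n$ be the matrix with zero row sums whose entries $(i,j)$ and $(j,i)$ equal $-w_{(ij)}$ for $(i,j)\in\E$, and whose other off-diagonal entries vanish. The linear map $\A^*$ sends $\R^{|\E|}_+$ onto $\mathcal{L}(A)$, and we denote its adjoint by $\A$. Given $\lambda>0$ and $\gamma>1$, the MCP is
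$$
P(\Theta)=\sum_{i\ne j}\big(\lambda|\Theta_{ij}|-h_\gamma(\Theta_{ij})\big),\qquad
h_\gamma(x)=\begin{cases} x^2/(2\gamma), & |x|\le\gamma\lambda,\\ \lambda|x|-\gamma\lambda^2/2, & |x|>\gamma\lambda.\end{cases}
$$
Since $\sum_{i\neq j}|\Theta_{ij}|=\langle I,\Theta\rangle$ on $\mathcal{L}(A)$, the model amounts to minimizing $f:=g-H$, where
$$
g(w):=-\log\det(\A^*w+J)+\langle S+\lambda I,\A^*w\rangle\quad\text{for } w\in\R^{|\E|}_+,\qquad
H(w):=2\sum_{(i,j)\in\E}h_\gamma(w_{(ij)}).
$$
Here $-\log 0=+\infty$, and $g=+\infty$ outside $\R^{|\E|}_+$. The function $g$ is proper and convex. It is continuous as a map from $\R^{|\E|}_+$ to $(-\infty,+\infty]$, because $\det(\A^*w+J)$ is continuous and non-negative there. The function $H$ is convex, and $\nabla H$ is Lipschitz continuous with constant $2/\gamma$. We call $w$ a \emph{critical point} if $\nabla H(w)\in\partial g(w)$.

\subsection{The Algorithm}
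In this notation, \cite[Algorithm~1]{ZTS} reads as follows. The initial point in \cite{ZTS} is an approximate solution of the $\ell_1$ penalized model, but the analysis allows any point.

\begin{algo}[Inexact proximal DCA]\label{alg}
Let $\sigma_0>0$ be given.
\begin{description}
\item[Step 0.] Choose $w^0\in\R^{|\E|}$ and set $k=0$.
\item[Step 1.] Find $w^{k+1}$ and an error vector $\delta^k$ such that
\begin{equation}\label{sub}
w^{k+1}=\arg\min_w\Big\{g(w)-\langle\nabla H(w^k)-\delta^k,w\rangle+\frac{\sigma_k}{2}\|w-w^k\|^2+\frac{\sigma_k}{2}\|\A^*(w-w^k)\|^2\Big\}
\end{equation}
and
\begin{equation}\label{stop}
\|\delta^k\|\le\frac{\sigma_k}{4}\|w^{k+1}-w^k\|+\frac{\sigma_k\|\A^*(w^{k+1}-w^k)\|^2}{2\|w^{k+1}-w^k\|},
\end{equation}
where the right-hand side is read as $0$ if $w^{k+1}=w^k$.
\item[Step 2.] Choose $\sigma_{k+1}\in(0,\sigma_k]$, increase $k$ by one, and go to Step 1.
\end{description}
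\end{algo}

\subsection{Convergence Analysis}
Throughout the paper, $\{w^k\}$ is an infinite sequence produced by Algorithm~\ref{alg}, and we assume, as in \cite{ZTS}, that $\sigma_k\to\sigma_\infty>0$. We write
$$
d_k:=\|w^{k+1}-w^k\|,\qquad M:=I+\A\A^*,\qquad a:=\frac{\sigma_\infty}{2},\qquad b:=\frac2\gamma+\frac32\sigma_0\|M\|,
$$
where $\|M\|$ is the operator norm. The first lemma verifies the usual sufficient decrease and relative error conditions of \cite{ABS}.

\begin{lemma}\label{lem-desc}
For every $k\ge0$ we have
\begin{equation}\label{dec}
f(w^{k+1})+a\,d_k^2\le f(w^k),
\end{equation}
and there exists $v^k\in\partial g(w^{k+1})$ with $\|v^k-\nabla H(w^{k+1})\|\le b\,d_k$.
\end{lemma}
\begin{proof}
Let $u=w^{k+1}-w^k$. By \eqref{stop}, we have $|\langle\delta^k,u\rangle|\le\frac{\sigma_k}{2}\langle Mu,u\rangle$ and $\|\delta^k\|\le\frac{\sigma_k}{2}\|M\|d_k$. The optimality condition of \eqref{sub} is
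$$
v^k:=\nabla H(w^k)-\delta^k-\sigma_kMu\in\partial g(w^{k+1}),
$$
and the bound on $v^k-\nabla H(w^{k+1})$ follows from the triangle inequality. The convexity of $g$ and $H$ gives
\[
f(w^k)-f(w^{k+1})\ge\langle\nabla H(w^k)-v^k,u\rangle=\langle\delta^k+\sigma_kMu,u\rangle\ge\tfrac{\sigma_k}{2}\langle Mu,u\rangle\ge a\,d_k^2.\qedhere
\]
\end{proof}

Subsequential convergence \cite[Theorem~2.2]{ZTS} is a direct consequence.

\begin{theorem}\label{thm-sub}
If $w^\infty$ is a limit point of $\{w^k\}$, then $f(w^k)\downarrow f(w^\infty)\in\R$, $d_k\to0$, and $w^\infty$ is a critical point.
\end{theorem}
\begin{proof}
For $k\ge1$, the iterates lie in $\R^{|\E|}_+$, where $f$ is continuous, and the values $f(w^k)$ are finite and non-increasing. Hence $f(w^k)\downarrow f(w^\infty)\in\R$, and $d_k\to0$ by \eqref{dec}. Along a subsequence with $w^{k+1}\to w^\infty$, Lemma~\ref{lem-desc} gives $v^k\to\nabla H(w^\infty)$. Passing to the limit in $g(w)\ge g(w^{k+1})+\langle v^k,w-w^{k+1}\rangle$ for each $w$, we obtain $\nabla H(w^\infty)\in\partial g(w^\infty)$.
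\end{proof}

To state the main theorem, we need two standard definitions; see \cite{RW,ABS}.

\begin{definition}[Subdifferential]
A vector $\xi$ is a Fr\'echet subgradient of $f$ at a point $w$ with $f(w)<+\infty$ if $f(y)\ge f(w)+\langle\xi,y-w\rangle+o(\|y-w\|)$ as $y\to w$. The limiting subdifferential $\partial f(w)$ consists of all limits of Fr\'echet subgradients taken at points $y^j\to w$ with $f(y^j)\to f(w)$.
\end{definition}

If $v\in\partial g(w)$, then $v-\nabla H(w)$ is a Fr\'echet subgradient of $f$ at $w$. Thus $0\in\partial f(w)$ at every critical point, and Lemma~\ref{lem-desc} gives
\begin{equation}\label{err}
\dist(0,\partial f(w^{k+1}))\le b\,d_k.
\end{equation}
For $\alpha\in(0,+\infty]$, let $\Phi_\alpha$ be the set of continuous concave functions $\phi$ on $[0,\alpha)$ that vanish at $0$ and have a continuous positive derivative on $(0,\alpha)$.

\begin{definition}[KL property]
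Let $\partial f(\bar w)\neq\emptyset$. We say that $f$ has the KL property at $\bar w$ if, for some $\alpha$, some $\phi\in\Phi_\alpha$ and some neighborhood $V$ of $\bar w$,
$$
\phi'(f(w)-f(\bar w))\dist(0,\partial f(w))\ge1\quad\text{whenever } w\in V \text{ and } 0<f(w)-f(\bar w)<\alpha.
$$
The property holds with exponent $\theta\in[0,1)$ if one can take $\phi(s)=c_0s^{1-\theta}$ with $c_0>0$.
\end{definition}

\begin{theorem}\label{thm-main}
Let $\{w^k\}$ be produced by Algorithm~\ref{alg} with $\sigma_k\to\sigma_\infty>0$, and denote its set of limit points by $B^\infty$.
\begin{enumerate}
\item[(I)] (Convergence) Each of the following conditions implies that $\{w^k\}$ converges to a critical point:
\begin{itemize}
\item[(1)] some point of $B^\infty$ is isolated in $B^\infty$;
\item[(2)] $f$ has the KL property at some point of $B^\infty$.
\end{itemize}
\item[(II)] (Rates) Suppose that $w^k\to w^\infty$ and that $f$ has the KL property at $w^\infty$ with exponent $\theta$.
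\begin{itemize}
\item[(a)] If $\theta=0$, then $w^k=w^\infty$ for all large $k$.
\item[(b)] If $0<\theta\le\frac12$, then $\|w^k-w^\infty\|\le c\,q^k$ for some $c>0$, $q\in[0,1)$ and all $k\ge1$.
\item[(c)] If $\frac12<\theta<1$, then $\|w^k-w^\infty\|\le c\,k^{-(1-\theta)/(2\theta-1)}$ for some $c>0$ and all $k\ge1$.
\end{itemize}
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec-proof}.
\end{proof}

Theorem~\ref{thm-main} contains \cite[Theorem~2.6]{ZTS}. That theorem also assumes that $f$ is bounded below, and its condition (2) asks for a bounded sequence with the KL property at every limit point. This implies condition (2) above, since a bounded sequence has a limit point. It is known from \cite{ABS} that the KL property is needed at only one limit point.

\section{Integral Estimates for the Iterates}\label{sec-int}
In this section, we estimate one step by two integrals and then add up the estimates.

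\subsection{Estimates for a Single Step}
Given $\phi\in\Phi_\alpha$, we define for $t,r\in(0,\alpha)$
$$
\psi(t):=b\,\phi'(t/2)+\sqrt{2a/t},\qquad
\Psi(r):=\frac1a\int_0^r\psi(t)\,dt=\frac{2b}{a}\,\phi(r/2)+\sqrt{8r/a}.
$$
Note that $\Psi(r)\to0$ as $r\downarrow0$. In the next lemma, $d$ stands for the length of a step, and $r$ and $s$ stand for the objective gaps before and after it.

\begin{lemma}\label{lem-key}
If $0<s\le s+ad^2\le r<\alpha$ and $b\,d\,\phi'(s)\ge1$, then
$$
d\le\Psi(r)-\Psi(s)\qquad\text{and}\qquad a\le\int_s^r\psi(t)^2\,dt.
$$
\end{lemma}
\begin{proof}
Note that $d>0$. Every $t\in[s,s+ad^2]$ satisfies $t/2\le s$ or $t/2\le ad^2$. The former gives $b\,\phi'(t/2)\ge b\,\phi'(s)\ge1/d$ by concavity, and the latter gives $\sqrt{2a/t}\ge1/d$. Thus $\psi\ge1/d$ on a subinterval of $[s,r]$ of length $ad^2$. As $\psi$ is positive, $\int_s^r\psi\ge ad$ and $\int_s^r\psi^2\ge a$.
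\end{proof}

\subsection{Proof of Theorem~\ref{thm-main}}\label{sec-proof}
Let $w^\infty$ be the limit point in the hypothesis, and put
$$
e_k:=\|w^k-w^\infty\|,\qquad r_k:=f(w^k)-f(w^\infty).
$$
Then $e_{k+1}\le e_k+d_k$ and $\liminf e_k=0$. By Theorem~\ref{thm-sub}, $w^\infty$ is critical, $r_k\downarrow0$ and $d_k\to0$. If some $r_k$ vanishes, then by \eqref{dec} the sequence is constant from that index on, and every assertion holds. We therefore assume that $r_k>0$ for all $k$.

\medskip\noindent{\it Part (I) under condition (1).}
This is the classical argument of Ostrowski \cite{Ost}. For each small $\varepsilon>0$, the compact shell $\{w\mid\varepsilon\le\|w-w^\infty\|\le2\varepsilon\}$ contains no limit point. So for all large $k$ we have $e_{k+1}\notin[\varepsilon,2\varepsilon]$ and $d_k<\varepsilon$, and then $e_k<\varepsilon$ implies $e_{k+1}<\varepsilon$. Since $e_k<\varepsilon$ holds infinitely often, it holds for all large $k$. Hence $e_k\to0$.

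\medskip\noindent{\it Part (I) under condition (2).}
Take $\alpha$, $\phi$ and $V$ from the KL property at $w^\infty$, and let $V$ contain the ball of radius $2\varepsilon>0$ about $w^\infty$. For large $k$, put $Q_k:=e_k+\Psi(r_k)$, so that $\liminf Q_k=0$. Choose $N\ge1$ such that $d_k<\varepsilon$ and $r_k<\alpha$ for all $k\ge N$, and $Q_N<\varepsilon$.

Suppose that $k\ge N$ and $Q_k<\varepsilon$. Then $e_{k+1}<2\varepsilon$, so the KL inequality at $w^{k+1}$ and \eqref{err} give
\begin{equation}\label{kl}
b\,d_k\,\phi'(r_{k+1})\ge1.
\end{equation}
By \eqref{dec} and Lemma~\ref{lem-key},
\begin{equation}\label{step}
d_k\le\Psi(r_k)-\Psi(r_{k+1}),\qquad a\le\int_{r_{k+1}}^{r_k}\psi(t)^2\,dt.
\end{equation}
The first inequality gives $Q_{k+1}\le Q_k<\varepsilon$. By induction, \eqref{kl} and \eqref{step} hold for all $k\ge N$, and $\{Q_k\}_{k\ge N}$ is non-increasing. Its lower limit is $0$, so $e_k\le Q_k\to0$.

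\medskip\noindent{\it Part (II).}
Apply the preceding argument with $\phi(s)=c_0s^{1-\theta}$. If $\theta=0$, then \eqref{kl} contradicts $d_k\to0$. So some $r_k$ must vanish, which proves (a).

Let $\theta>0$. Since $e_k\le\sum_{j\ge k}d_j$, summing \eqref{step} yields
\begin{equation}\label{sum}
e_k\le\Psi(r_k),\qquad a(k-N)\le\int_{r_k}^{r_N}\psi(t)^2\,dt\qquad\text{for all } k\ge N.
\end{equation}
On $(0,r_N]$ we have $\psi(t)\le Ct^{-\max\{\theta,1/2\}}$ for some $C>0$. Evaluating the integrals in \eqref{sum}, we find
\begin{align*}
e_k&=O(r_k^{1/2}), & a(k-N)&\le C^2\log(r_N/r_k) && \text{if } \theta\le\tfrac12,\\
e_k&=O(r_k^{1-\theta}), & a(k-N)&\le C^2\,r_k^{1-2\theta}/(2\theta-1) && \text{if } \theta>\tfrac12.
\end{align*}
The first line gives $e_k=O(q^k)$ with $q=\exp(-a/(2C^2))$, and the second gives $e_k=O(k^{-(1-\theta)/(2\theta-1)})$. Enlarging the constants to cover $1\le k\le N$ proves (b) and (c).\qed

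\begin{remark}
The estimates \eqref{sum} hold for every $\phi\in\Phi_\alpha$ that satisfies the KL inequality at $w^\infty$. Since $\psi(t)^2\ge2a/t$, the function $T(r):=a^{-1}\int_r^{r_N}\psi(t)^2\,dt$ is a decreasing bijection from $(0,r_N]$ onto $[0,+\infty)$. Therefore
$$
\|w^k-w^\infty\|\le\Psi\big(T^{-1}(k-N)\big)\qquad\text{for all } k\ge N.
$$
This is a counterpart, under condition \eqref{err}, of the rate for explicit methods in \cite[Theorem~5]{FGP}. A rate for general $\phi$ in terms of the iterates of an implicitly defined scalar map is given in \cite[Proposition~5.1]{RZ}.
\end{remark}

\section{Conclusion}\label{sec-con}
We have proved the convergence theorem of Zhang, Toh and Sun for \eqref{model}, with all three rates, by integrating a single pointwise bound and its square. Once Theorem~\ref{thm-sub} is known, the algorithm enters only through \eqref{dec} and \eqref{err}. Section~\ref{sec-int} therefore applies without change to the abstract descent methods of \cite{ABS}. The whole proof also applies to any other penalty for which $H$ is convex with a Lipschitz gradient, such as the smoothly clipped absolute deviation penalty.

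\end{document}
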